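# Naming Anonymous Processors on a Common PRAM: A Tight Trade-off Between Writes and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ anonymous processors of a Common PRAM that are to choose distinct names from $[1,N]$ within $T$ rounds. The number and size of shared memory cells are unbounded, and $n$ is known. For $T\ge2$, $w\ge1$ and $N\ge n$, we show that the probability of succeeding with at most $wn$ writes is at most $T^{O(w)}N/n^2$. For $n\le N\le n^2/16$ and $T\ge c\log n$, where $c$ is a suitable constant, we deduce that success with probability $2/3$ requires
$$\Omega\Bigl(n+\frac{n\log(n^2/N)}{\log T}\Bigr)$$
writes, and we give a matching algorithm. In particular, names from $[1,n]$ in polylogarithmic time $T\ge c\log n$ cost $\Theta(n\log n/\log\log n)$ writes, and $O(n)$ writes force time $n^{\Omega(1)}$. On an Arbitrary PRAM, $O(n)$ writes and $O(\log n)$ rounds suffice.

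## 1 Introduction

We study identical processors that work in lockstep and communicate through read-write shared memory. Their task, called *naming*, is to acquire distinct identifiers. On a *Common* PRAM, processors writing to one cell in one round must write the same value. On an *Arbitrary* PRAM the values may differ, and one of them prevails.

Chlebus, De Marco and Talo [5] introduced this problem for the PRAM. With constant memory, their running times for the two variants differ by a logarithmic factor. With unbounded memory, both of their Las Vegas algorithms take $O(\log n)$ time. The Common algorithm, however, has every processor test for collisions throughout the execution, so it makes $\Theta(n\log n)$ writes.

We ask how many of these writes can be avoided. Unbounded memory seems to offer a shortcut. A processor can write a long random label to a random one among $n^3$ cells, and all such writes are likely to be legal. It can also choose where to read by its private random bits. A single access may thus involve arbitrarily many bits, so counting memory histories yields no lower bound.

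We show that there is no such shortcut. For naming, a write on a Common PRAM is worth $\Theta(\log T)$ bits, however large the addresses and values are.

**The summary of the results.** The main result is Theorem 1. For $T\ge2$, $w\ge1$ and $N\ge n$, the probability of obtaining distinct names from $[1,N]$ in $T$ rounds with at most $wn$ writes is at most $T^{133w}N/n^2$. This holds even for algorithms that risk illegal writes, when an illegal write counts as a failure.

Theorem 2 gives a matching algorithm for known $n$, $n\le N\le n^2/16$ and $T\ge c\log n$. Its bound counts reads as well as writes. So, in polylogarithmic time, the number of writes of the Common algorithm in [5] can be reduced by a factor of $\Theta(\log\log n)$ and no more.

Theorem 1 also implies that time $\Omega(\log n/\log\log n)$ is necessary on a Common PRAM even when $N=n^{2-\gamma}$, for a constant $0<\gamma\le 1$. This time is attained with $N=O(n\log n)$.

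| PRAM model | Time | Writes | Reference |
|---|---|---|---|
| Common | $O(\log n)$ | $O(n\log n)$ | [5] |
| Common | $T$, for $c\log n\le T\le n$ | $\Theta(n\log n/\log T)$ | Sections 3 and 4 |
| Arbitrary | $O(\log n)$ | $O(n)$ | Section 5 |

*Table 1: Names from $[1,n]$, with known $n$, unbounded memory and success probability at least $2/3$.*

**Previous and related work.** Naming with asynchronous shared memory was studied by Lipton and Park [12], Eğecioğlu and Singh [9], and Kutten et al. [11].

The closest work is [5], with its sequel [6]. It gives the time bound $\Omega(n\log n/C)$ for a Common PRAM with $C$ cells, which is vacuous for $C\ge n\log n$. It also states an $\Omega(\log n)$ time bound for names from $[1,n]$. We use neither bound. Naming on a beeping channel was considered in [7], and its energy cost in [1]. We know of no earlier superlinear lower bound on writes for naming with unbounded synchronous memory.

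For a Common PRAM with named processors and unbounded memory, Ragde et al. [14] proved that element distinctness takes $\Omega(\sqrt{\log n})$ time. Boppana [3] improved this to $\Omega(\log n/\log\log n)$. These results concern deterministic algorithms on very large input domains. Beame and Håstad [2] proved the time bound $\Omega(\log n/\log\log n)$ for parity, but naming from a large range has no evident need for exact counting.

Our proof borrows several ideas. Adding a clone of a processor is used in [5, 11]. Comparing populations of adjacent sizes is used for group testing by Bshouty et al. [4]. Sağlam [15] gains a factor from the many positions at which an extra step can be inserted, as we do in Lemma 2. Separating two sparse sets by a random set is the idea behind the protocol of Håstad and Wigderson [10]. We also use Shearer's inequality [8]. The new step is Lemma 4, which accounts for all the addresses and values that processors share at a cost of $O(\log T)$ bits per write.

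## 2 Technical Preliminaries

There are $n\ge2$ processors running the same code, which may depend on $n$. In a round, a processor reads one cell, writes one cell, or pauses. Cells are initialized to $0$. A read returns the contents of the cell at the end of the preceding round. Private computation is unrestricted. We write $\lg$ for the binary logarithm.

On a Common PRAM, a round is *illegal* when two processors write different values to one cell, and such a round ends the execution. An execution is *$(T,W,N)$-successful* when:

- its first $T$ rounds are legal;
- they contain at most $W$ writes, summed over the processors;
- by their end, all processors have output distinct names from $[1,N]$.

**Tapes.** A processor is a deterministic machine with a private random *tape*. In the lower bounds we take tapes to be uniform in $\{0,1\}^L$. This loses no generality. If a processor that needs more than $L$ bits stops without a name, then the probability of success converges to the original one as $L$ grows. We write $\nu$ for the uniform measure on tapes.

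**Proposition 1.** *If $n\le N\le n^2/16$, then an execution on a Common PRAM is $(T,n/2,N)$-successful with probability at most $1/e$.*

*Proof.* Condition on the set of processors that write in the first $T$ rounds and on their tapes. This fixes the history of the memory. Each remaining tape is constrained only by not writing under this history, so these tapes are independent and identically distributed.

Success requires $k\ge n/2$ such tapes. By the birthday bound, they yield distinct names from $[1,N]$ with probability at most $\exp(-k(k-1)/(2N))$. The assumptions give $n\ge16$, so $k(k-1)\ge n^2/8\ge 2N$. $\square$

**Entropy.** We use two standard facts, also under conditioning.

- **(E1)** *Shearer's inequality* [8]. If each coordinate of a random tuple $V$ occurs in at least two of the subtuples $V^1,\dots,V^g$, then $\sum_aH(V^a)\ge2H(V)$.
- **(E2)** If $u$ indicator variables have expected sum at most $k\le u$, then their entropies sum to at most $k\lg(eu/k)$.

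Fact (E2) holds because the binary entropy of $x$ is at most $x\lg(e/x)$, which is concave and increasing on $(0,1]$.

**Ranking bins.** Our algorithms place processors in numbered *bins*. The *rank* of an occupied bin is its position among the occupied bins. The following is a standard prefix computation, arranged to save accesses.

**Lemma 1.** *Suppose there are $\beta n$ bins, for an integer $\beta\ge1$, and $P$ pairs of processors share a bin. On a Common PRAM, each processor in a bin can learn its bin's rank, and all can learn the number of occupied bins, in $O(\beta+\log n)$ rounds with $O(n+P\log n)$ reads and writes.*

*Proof.* Divide the bins into $n$ blocks of $\beta$ bins, each block with a counter. For $j=1,\dots,\beta$, the occupants of the $j$th bin of each block read its counter and write it back incremented. This gives local ranks. The occupants of the bin of local rank $1$ form the block's *team*, and they read the block's total.

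Place the blocks at the leaves of a binary tree of depth $\lceil\lg n\rceil$. Going up, the team of each nonempty node writes its total and reads that of its sibling. The team of the leftmost nonempty child becomes the parent's team.

Going down, each team writes the number of occupied bins to the left of its node, and the teams of its children read it. Finally, each processor reads this number for its block, and the total at the root.

Concurrent writers to a cell always occupy one bin and write the same value. There are $O(n)$ nodes, and a bin serves at most one node per level. The occupants beyond the first in each bin number at most $P$ in total. $\square$

## 3 Lower Bounds on Writes

We compare an execution on $n$ processors with one that has an extra processor. A symmetry argument shows that the extra processor rarely causes a conflict or duplicates a name before it is noticed. An entropy argument shows that this happens often when there are few writes.

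Fix an algorithm for a Common PRAM, integers $T\ge2$ and $N\ge n$, and a number $W=wn$ with $1\le w\le T$. Executions are cut off after $T$ rounds. An assignment of tapes $X=(x_1,\dots,x_n)$ is *successful* when its execution is $(T,W,N)$-successful. Let $p$ be the probability of this event.

**An extra processor.** We may run the same code on $n+1$ tapes $(X,y)$, although the algorithm promises nothing about this execution. A tape $y$ *clashes* with a successful $X$ when one of the following holds.

- **(a)** The execution of $(X,y)$ has an illegal round, and before that round the members of $X$ read the same values as without $y$.
- **(b)** The execution of $(X,y)$ is legal, the members of $X$ read the same values as without $y$, and $y$ outputs the name of one of them.

Let $K(X)$ be the set of tapes that clash with $X$.

**Lemma 2.** *For independent uniform $X$ and $y$,*
$$\Pr[X\text{ is successful and }y\in K(X)]\le \frac2{n+1}.$$

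*Proof.* Given $n+1$ tapes, call an index a *culprit* if the other tapes are successful and its tape clashes with them. By symmetry, it suffices to show that there are at most two culprits.

Suppose the execution on all the tapes has an illegal round, and fix two processors that conflict in it. After a culprit is removed, the others act in this round as they did before, and their execution is legal. So the culprit is one of the two.

Suppose the execution is legal and has a culprit. Fix two processors with the same name. Removing any culprit leaves the other names unchanged and distinct, so the culprit is again one of the two. $\square$

From now on, we assume $p\ge2^{-n}$ and take $X$ to be uniform over the successful assignments. Lemma 2 becomes
$$\mathbb E\,\nu(K(X))\le\frac{2}{p(n+1)}.\tag{1}$$
The tapes of $X$ are distinct, since equal tapes produce equal names.

**Slots and replays.** A *slot* is a pair consisting of a cell and a round. Consider a read of cell $c$ in round $r$ of the execution of $X$.

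- Its *source* is the last written slot of $c$ before round $r$, if there is one.
- Its *gap* consists of the slots of $c$ after the source and before round $r$. Without a source, the gap consists of all slots of $c$ before round $r$.
- The read is *foreign* if it has a source to which the reader did not write.

Let $S_r$ be the set of sources of foreign reads in rounds up to $r$, with $S_0=\emptyset$. Put $J_r=S_r\setminus S_{r-1}$. Let $\mathrm{val}(s)$ be the value written to a slot $s$. We have $|S_T|\le W$, and the slots of $J_r$ belong to rounds before $r$.

We draw a random coloring $\chi$ of the slots as *open* or *closed*. Written slots are open, and slots in gaps are closed. Every other slot is open independently with probability $T^{-2}$. We apply this rule to the finitely many cells accessed in some successful execution, and keep all slots of other cells closed.

The mutual information $I(X;\chi)$ is at most the expected relative entropy of $\chi$, given $X$, with respect to the unconstrained random coloring. There are at most $W$ written slots and at most $nT^2$ slots in gaps. Hence
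$$I(X;\chi)\le W\lg T^2+nT^2\lg\frac1{1-T^{-2}}\le2W\lg T+2n.\tag{2}$$

The *replay* of an arbitrary tape $y$ runs the code alone under the following rules. A write to a closed slot blocks the replay. For a read of cell $c$ in round $r$, let $s$ be the last open slot of $c$ before $r$, and apply the first rule that fits:

1. If there is no such slot, return $0$.
2. If $y$ wrote to $s$, return the value it wrote.
3. If $s\in S_r$, return $\mathrm{val}(s)$.
4. Otherwise, block the replay.

Let $U_r$ be the set of tapes not blocked in the first $r$ rounds. These rounds of all replays are determined by $\chi$, the sets $S_1,\dots,S_r$, and the values on $S_r$.

**Lemma 3.** *(i) Each tape of $X$ belongs to $U_T$, and its replay equals its actual run.*

*(ii) If $y\in U_r\setminus K(X)$, then the first $r$ rounds of the execution of $(X,y)$ are legal. In these rounds, the members of $X$ run as they do without $y$, and $y$ follows its replay.*

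*Proof.* For (i), every written slot is open. Since gaps are closed, the source of a read is the last open slot before it, and a read with no source has no such slot. The source was written by the reader or belongs to the current set $S_r$. So the replay returns the actual value.

For (ii), suppose the claim holds before round $j\le r$. Then all processors issue the claimed operations in round $j$. This round is legal, since otherwise $y$ would clash by (a).

The tape $y$ has written only to open slots, hence to no gap. So the reads of $X$ keep their sources and, by legality, their values.

Consider a read by $y$. Nobody has written to a closed slot. The last open slot of the cell, if any, was written by $y$ or by a member of $X$, because the replay is not blocked. By legality, it holds the value returned in the replay. $\square$

**Disclosing the execution.** We now build a public *record* that determines all replays. The record *exposes* some processors, which means that it includes their indices and entire tapes.

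Divide the indices into $g=4T$ groups by their residues modulo $g$. Let $X_a$ be the tuple of tapes in group $a$.

For each $s\in J_r$, designate one processor that makes a foreign read from $s$ in round $r$, and one that wrote to $s$. In both cases choose the lexicographically smallest tape. These two processors are different. Let $J_r^{a,a'}$ consist of the slots of $J_r$ whose designated reader is in group $a$ and whose designated writer is in group $a'$.

Let $A_0$ be the set of designated readers of those slots whose two designated processors are in the same group. Given the unordered set of tapes, their assignment to indices is uniform. Two given tapes therefore share a group with probability at most $(\lceil n/g\rceil-1)/(n-1)\le1/g$. Thus
$$\mathbb E|A_0|\le W/g\le n/4.\tag{3}$$

The *predicted value* of $s\in J_r$ is the value written to $s$ in the replays of the largest number of tapes in $U_{r-1}$. Ties are broken by a fixed rule. Define
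$$F_r=\{s\in J_r:\mathrm{val}(s)\text{ differs from the predicted value}\},$$
$$Q_r=\{y\in U_{r-1}:\text{the replay of }y\text{ writes to a slot of }F_r\}.$$

Initially the record contains $\chi$ and exposes $A_0$. For $r=1,\dots,T$, we extend it in three steps.

1. Append $M_r=(J_r^{a,a'})_{a\ne a'}$.
2. Append $F_r$ and the set $A_r$ of indices of unexposed processors that wrote to a slot of $F_r$.
3. Expose the processors of $A_r$.

After these steps, the record determines $S_1,\dots,S_r$ and the values on $S_r$. To see this, assume it for $r-1$. By Lemma 3(i), the record and a processor's tape then determine that processor's run through round $r-1$. They also determine the source of its read in round $r$, and whether that read is foreign.

So Step 1 determines $J_r$, because the slots omitted from $M_r$ have their designated readers in $A_0$. Step 2 determines the values on $J_r\setminus F_r$ and the set $Q_r$, which contains the tapes of $A_r$. After Step 3, all writers to slots of $F_r$ are exposed, which determines the remaining values.

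Finally, put $\varepsilon=T^{-128w}$. Call a name in $[1,N]$ *light* if the tapes in $U_T$ whose replays output it have measure at most $\varepsilon/N$. Let $Q_{T+1}$ be the set of tapes in $U_T$ with light names, so that $\nu(Q_{T+1})\le\varepsilon$. Append the set $A_{T+1}$ of unexposed indices whose tapes lie in $Q_{T+1}$, and then expose them.

**Lemma 4.** *With a term taken to be zero when $A_r$ is empty,*
$$\mathbb E\sum_{r=1}^{T+1}|A_r|\lg\frac1{\nu(Q_r)}\le32\,W\lg T .$$

*Proof.* Put $\Lambda=W\lg T$, so that $\Lambda\ge W\ge n$. For the record $Z$ at any point, define
$$D=L\cdot\mathbb E[\text{number of unexposed processors}]-H(X\mid Z),$$
$$\Phi=\sum_aH(X_a\mid Z)-H(X\mid Z).$$
The quantity $D$ measures what is known about the unexposed tapes, and $\Phi$ measures the dependence among the groups. Subadditivity of entropy gives $0\le\Phi\le D$.

We have $H(X)=nL-\lg(1/p)$. The set $A_0$ takes $n$ bits to describe, and its tapes take $L|A_0|$ bits. By (2), the initial values satisfy
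$$\Phi\le D\le\lg(1/p)+2\Lambda+3n\le6\Lambda.\tag{4}$$

Every variable $V$ appended later is a function of $X$ and the current $Z$. Appending it therefore lowers $H(X\mid Z)$ by exactly $H(V\mid Z)$.

*Step 1.* Let $h_r=H(M_r\mid Z)$. Then $D$ increases by $h_r$. Let $M_r^a$ consist of the coordinates of $M_r$ that involve group $a$, and put
$$c_r=\sum_aH(M_r^a\mid X_a,Z).$$
Each coordinate of $M_r$ involves two groups. By (E1), the decrease of $\Phi$ is
$$\sum_aI(X_a;M_r\mid Z)-h_r\ \ge\ \sum_aH(M_r^a\mid Z)-c_r-h_r\ \ge\ h_r-c_r.\tag{5}$$

To bound $c_r$, introduce an indicator for each tuple $(r,i,j,a')$, where $r,j\in[1,T]$, $i$ is a processor and $a'$ is a group. It equals $1$ when all of the following hold:

- $i$ is designated for some slot of $J_r$;
- its corresponding read or write occurs in round $j$;
- the other processor designated for this slot belongs to group $a'$.

Given $X_a$ and $Z$, we can compute the slot involved in each such access by group $a$. The access is a read if $j=r$, and a write if $j<r$. So the indicators for round $r$ and group $a$, together with $X_a$ and $Z$, determine $M_r^a$.

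Over all rounds there are $4nT^3$ indicators, and at most $2W$ of them equal $1$. By (E2),
$$\sum_rc_r\le2W\lg(2eT^3)\le11\Lambda.\tag{6}$$

*Step 2.* Let $f_r=H(F_r,A_r\mid Z)$. Each of $D$ and $\Phi$ increases by at most $f_r$. The set $F_r$ is a subset of the already known $J_r$, and the sets $A_r$ are disjoint. By (E2),
$$\sum_{r=1}^Tf_r\le W+n\lg(eT)\le4\Lambda.\tag{7}$$

*Step 3.* The newly exposed tapes lie in the known set $Q_r$. Their conditional entropy is thus at most $\mathbb E\bigl[|A_r|(L-\lg(1/\nu(Q_r)))\bigr]$. So $D$ decreases by at least $\mathbb E\bigl[|A_r|\lg(1/\nu(Q_r))\bigr]$.

Let $V$ be the tuple of these tapes, and let $V_a$ be its part in group $a$. Then $V_a$ is a function of $X_a$ and $Z$. Hence $\sum_aH(X_a\mid Z)$ decreases by at least $\sum_aH(V_a\mid Z)\ge H(V\mid Z)$. It follows that $\Phi$ does not increase.

*Summing up.* Since $\Phi$ stays nonnegative, (4)–(7) give
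$$\sum_rh_r\le6\Lambda+11\Lambda+4\Lambda=21\Lambda.$$
Appending $A_{T+1}$ increases $D$ by at most $n\le\Lambda$, and exposing it decreases $D$ as in Step 3. Since $D$ stays nonnegative, its decreases sum to at most $6\Lambda+21\Lambda+4\Lambda+\Lambda=32\Lambda$. $\square$

**Lemma 5.** *For $1\le r\le T$, we have $\nu(Q_r)\le2T\,\nu(K(X))$.*

*Proof.* Let $s\in F_r$, and consider the tapes in $U_{r-1}$ whose replays write to $s$. At least as many of them write the predicted value as write $\mathrm{val}(s)$. So at least half of them write a value other than $\mathrm{val}(s)$.

Each such tape belongs to $K(X)$. Otherwise, Lemma 3(ii) would give a legal execution in which two different values are written to $s$. Now sum over $s\in F_r$, and use that a tape writes to at most $T$ slots. $\square$

**Theorem 1.** *Let $T\ge2$ and $N\ge n$ be integers, and let $w\ge1$. For every algorithm on $n$ anonymous processors of a Common PRAM, with any number of cells of any size, the probability of a $(T,wn,N)$-successful execution is at most*
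$$T^{133w}\,\frac N{n^2}.$$

*Proof.* We may assume $w\le T$, since there are at most $nT$ writes. We may also assume $p\ge2^{-n}$, since otherwise $p\le1/n\le N/n^2$. Every processor is of at least one of four kinds:

1. It belongs to $A_0$.
2. It belongs to some $A_r$ with $1\le r\le T+1$ and $\nu(Q_r)\le\varepsilon$.
3. It belongs to some $A_r$ with $1\le r\le T$ and $\nu(Q_r)>\varepsilon$.
4. Its name is not light.

The expected number of the first kind is at most $n/4$, by (3). The expected number of the second kind is at most $32W\lg T/\lg(1/\varepsilon)=n/4$, by Lemma 4.

If the third kind occurs, then $2T\nu(K(X))>\varepsilon$, by Lemma 5. So there are always at most $2Tn\,\nu(K(X))/\varepsilon$ processors of this kind.

By Lemma 3(ii) and case (b) of a clash, every tape in $U_T$ whose replay outputs the name of a member of $X$ belongs to $K(X)$. The names of $X$ are distinct, and each one that is not light contributes measure more than $\varepsilon/N$. So there are at most $N\nu(K(X))/\varepsilon$ processors of the fourth kind.

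Taking expectations and applying (1), we obtain
$$\frac n2\le\frac{2Tn+N}{\varepsilon}\cdot\frac2{p(n+1)}.$$
Therefore $p\le10\,T\cdot T^{128w}N/n^2\le T^{133w}N/n^2$. $\square$

**Corollary 1.** *Suppose an algorithm for a Common PRAM is $(T,W,N)$-successful with probability at least $2/3$, where $T\ge2$ and $n\le N\le n^2/16$. Then*
$$W=\Omega\Bigl(n+\frac{n\log(n^2/N)}{\log T}\Bigr).$$
*If also $N\le n^{2-\gamma}$ for a constant $\gamma>0$, then $T=\Omega(\log n/\log\log n)$, and $W=O(n)$ implies $T=n^{\Omega(1)}$.*

*Proof.* Proposition 1 gives $W>n/2$. Theorem 1 with $w=2W/n$ then gives
$$266\,\frac Wn\lg T\ge\lg\frac{2n^2}{3N}\ge\frac34\lg\frac{n^2}{N}.$$
All the claims follow, the bound on time by taking $W\le nT$. $\square$

## 4 Naming for Common with Unbounded Memory

Algorithm **Common-Timed** encodes random bits in the times of its writes. It is given in Figure 1. Its parameters are integers $b\ge16$ and $m\ge2$. It uses $m+1$ disjoint ranges of $b^2n$ bins each, numbered $0,\dots,m$. Every bin has $2^m$ cells.

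> **Algorithm Common-Timed**
>
> Choose a random bin in range $0$.
>
> For $i=0,\dots,m-1$, with $k=2^{i+1}$:
>
> 1. Choose a uniformly random injection $\pi:[1,k]\to[1,k+b]$.
> 2. During the next $k+b$ rounds, for each $j\in[1,k]$, write $\pi(j)$ to cell $j$ of the current bin in the $\pi(j)$th of these rounds.
> 3. During the next $k$ rounds, read these $k$ cells.
> 4. If some cell $j$ does not hold $\pi(j)$, move to a random bin in range $i+1$.

*Figure 1: The code for one processor.*

All writers in a round write the same number, so every execution is legal. A processor alone in its bin stays there. Two occupants of a bin both stay only if they chose the same injection, and there are at least $b^k$ injections.

**Balls into bins.** Let $P_i$ be the number of pairs of processors that share a bin after $i$ iterations.

**Lemma 6.** *With probability at least $1-4/b$, we have $P_m\le nb^{-2^m}$.*

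*Proof.* At most $2P_i$ processors move in the iteration with index $i$. Afterwards, two processors share a bin only if both stayed or both moved. Conditionally on the past,
$$\mathbb E P_{i+1}\le P_i\,b^{-2^{i+1}}+\frac{2P_i^2}{b^2n}.$$

Put $\theta_i=2^{-i}b^{-2^i}$. Since $\mathbb EP_0\le n/(2b^2)$, Markov's inequality gives $\Pr[P_0>n\theta_0]\le1/(2b)$. Given $P_i\le n\theta_i$, it bounds the probability of $P_{i+1}>n\theta_{i+1}$ by $2b^{-2^i}+4\cdot2^{-i}b^{-2}$. These bounds sum to at most
$$\frac1{2b}+\frac2{b-1}+\frac8{b^2}\le\frac4b.\qquad\square$$

**Theorem 2.** *The following hold on a Common PRAM with known $n\ge16$ and unbounded memory.*

*(a) For $n\le N\le n^2$ and $T\ge\lg n$, there is an algorithm that, with probability at least $2/3$, assigns distinct names from $[1,N]$ in $O(T)$ rounds with*
$$O\Bigl(n+\frac{n\log(n^2/N)}{\log T}\Bigr)$$
*reads and writes. For $N=n$ it can be made Las Vegas.*

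*(b) There is an algorithm that, with probability at least $2/3$, assigns distinct names from a range of size $O(n\log n)$ in $O(\log n/\log\log n)$ rounds.*

*Proof.* Let $T\ge\lg n/\lg\lg n$, and put $b=\max\{16,\lceil T^{1/4}\rceil\}$. Let $m\ge2$ be the least integer with $b^{2^m}\ge2bn^2/N$. Then
$$2^m=O\Bigl(1+\frac{\log(n^2/N)}{\log T}\Bigr)=O(T),\qquad \beta:=(m+1)b^2=O(\sqrt T\log\log n)=O(T).$$
Algorithm Common-Timed uses $\beta n$ bins, takes $O(2^m+mb)=O(T)$ rounds, and makes $O(2^m)$ accesses per processor. By Lemma 6, with probability at least $1-4/b$,
$$P_m\le\min\{N/(2bn),\ n/T\},\tag{8}$$
where the second bound uses $m\ge2$.

For (a), rank the bins by Lemma 1. This takes $O(T)$ rounds, and $O(n)$ accesses when (8) holds. Let $q=\lfloor N/n\rfloor\ge N/(2n)$. A processor whose bin has rank $\rho$ takes a random name in $[(\rho-1)q+1,\rho q]$. Given (8), a duplicate occurs with probability at most $P_m/q\le1/b$. The total probability of failure is at most $5/b<1/3$.

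For $N=n$, the names are distinct exactly when $n$ bins are occupied. All processors learn whether this is so, and otherwise they restart on fresh memory. This makes the algorithm Las Vegas.

For (b), choose $b$ and $m$ as above with $T=\lg n/\lg\lg n$ and $N=n$. Then (8) gives $P_m=0$, so the numbers of the bins serve as names. $\square$

By Corollary 1, part (a) is optimal in the number of writes for $n\le N\le n^2/16$, and part (b) is optimal in time. Rescaling $T$ by a constant gives the trade-off stated in the abstract.

## 5 Las Vegas for Arbitrary with Linearly Many Accesses

To show that Theorem 1 is specific to the Common PRAM, we combine Lemma 1 with the usual dart-throwing method; see, for example, [13].

Each processor draws a label from $[1,6n^2]$. Stage $i$, for $0\le i<\lceil\lg n\rceil$, uses $\lceil16n/2^i\rceil$ fresh bins. Every unplaced processor writes its label to a random one of them and reads it back. A processor that reads its own label is placed in that bin.

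After the last stage, the bins are ranked. If $n$ bins are occupied then the ranks become names, and otherwise the algorithm restarts on fresh memory.

**Theorem 3.** *For known $n$, this is a Las Vegas algorithm that assigns the names $[1,n]$ on an Arbitrary PRAM. With probability at least $2/3$, it takes $O(\log n)$ rounds and makes $O(n)$ reads and writes.*

*Proof.* The final check guarantees correctness. The labels are distinct with probability at least $11/12$.

Let $u_i$ be the number of unplaced processors before stage $i$. Whichever writes prevail, $u_{i+1}$ is at most the number of pairs that choose the same bin in stage $i$. Given $u_i\le n4^{-i}$, this number has expectation at most $n8^{-i}/32$. So $u_{i+1}>n4^{-i-1}$ has probability at most $2^{-i}/8$, and these probabilities sum to at most $1/4$.

Hence, with probability at least $2/3$, the labels are distinct and $u_i\le n4^{-i}$ for all $i$. Then all processors are placed in distinct bins after $O(n)$ accesses. There are at most $33n$ bins, so Lemma 1 applies with $\beta=33$ and $P=0$. Every attempt has this probability of success, so the algorithm terminates almost surely. $\square$

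## 6 Conclusion

We determined, up to a constant factor, the number of writes needed for naming with probability $2/3$ on an anonymous Common PRAM with unbounded memory, for known $n$, $n\le N\le n^2/16$ and $T\ge c\log n$. Unbounded memory does not remove the difference between the two write rules. With linearly many writes, an Arbitrary PRAM assigns the names $[1,n]$ in logarithmic time, while a Common PRAM needs polynomial time.

Our Common algorithm uses $O(nT^2)$ cells per attempt, more than the $O(n)$ cells used in [5]. It remains to determine the joint trade-off among writes, time and memory. We also leave open the least possible maximum number of accesses by one processor of an Arbitrary PRAM in logarithmic time.
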